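# Non-Adaptive Coding with Correlated Seeds for Two-Way Wiretap Channels with Noiseless Cross-Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi and Chen separated adaptive from non-adaptive codes on a family of binary two-way wiretap channels under strong one-sided secrecy. Their converse requires independent encoder randomness. We give the terminals arbitrarily many copies of a finite correlated source, hidden from the eavesdropper, and determine how much of the separation remains. For every channel of the family and every source, adaptation increases the sum capacity by exactly $(1-s^*)(\log2-h_2(t))$. Here $s^*$ is the strong data-processing constant of the source and $t$ is the eavesdropper's mean crossover probability. The separation therefore survives exactly when the source has no common part. For every finite channel with noiseless cross-links, we also find the non-adaptive secrecy capacity when the unprotected user sends at full rate. Below that rate, the seeds can coordinate the inputs. For the binary family with $t\ge0.147$, and binary symmetric seeds whose correlation $\rho$ is below an explicit rate-dependent bound, we obtain the capacity in closed form. The gain is of order $\rho$, although the optimal code uses seeds with mutual information of order $\rho^2$ per channel use. Finally, with independent seeds, the rectangular capacity region previously known for one channel holds if and only if $t\ge t_*\approx0.0212$.

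## I. Introduction

In Shannon's two-way channel [2], a terminal may choose each input in response to what it has already received. With an eavesdropper present [3], this freedom lets the terminals exchange keys and use them later. Measuring its value requires a converse for the codes that lack it, the non-adaptive codes.

Hayashi and Chen [1] proved such a converse under strong one-sided secrecy, where only User 1's message is confidential. Their channels have binary inputs and noiseless cross-links. The eavesdropper sees User 1's bit with crossover probability $a$ when the inputs agree and $b$ when they differ, where $0<a<b<1/2$. They showed that the rate pair $(\log2,0)$ can be reached only with adaptation, and they computed the non-adaptive capacity region for $(a,b)=(1/10,1/5)$. They identify shared or correlated randomness as the one resource that their converse excludes. We ask how far the converse extends when that resource is supplied without limit, and when the channel ranges over the whole family.

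Inner bounds for two-way wiretap channels have been built from cooperative jamming and key exchange [4]–[7], with one-sided versions in [1], [8], [9]. Correlated sources have been studied for the one-way wiretap channel [10], [11], where the reconciliation message of a key agreement can double as wiretap randomization. The key obtained per unit of communication is governed by a strong data-processing constant [12]. Correlating an input with a state known to the encoder goes back, for discrete wiretap channels, to Chen and Vinck [13]; see also [14]. Our inner bound combines these known mechanisms. The converses are the main new part, because here the eavesdropper's channel is influenced by a second encoder that also holds seeds.

The seeds have two uses. They can be distilled into a key, or they can make the inputs disagree more often than chance, which raises the eavesdropper's crossover probability. The difficulty is that one seed may serve both purposes. Given the transmitted word, the seeds need not be independent, so the usual bound on the key cannot be applied conditionally. We compare their conditional law with a product law tilted toward one seed per channel use. We then show that, for weak correlation, spreading an input over many seeds loses more in coordination than it can recover in key. This step uses a stability estimate of Friedgut–Kalai–Naor type [15].

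We obtain four results.

First, for every finite channel with noiseless cross-links and every finite seed source, we determine User 1's non-adaptive capacity when User 2 sends at full rate (Corollary 1). If the seeds have no common part, they never let User 1 reach its full link rate unless it could do so without them (Corollary 2).

Second, for the whole binary family and every finite seed source, we determine the exact gain of adaptation in sum capacity (Theorem 3). The converse holds even if User 2 adapts. The adaptive optimum is attained by a code with one bit of memory, no errors, and no leakage.

Third, for $a+b\ge1-1/\sqrt2$ and sufficiently weak binary symmetric seeds, we determine the non-adaptive boundary at each rate of User 2 below its maximum (Theorem 4). The bound of [1] then fails by an amount of first order in the correlation.

Fourth, for independent seeds, we find the exact set of parameters on which the rectangular capacity formula of [1] holds (Theorem 5).

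We do not determine the entire region for an arbitrary seed source. Outside the stated cases we give bounds.

Section II defines the codes. Section III proves the general bounds, and Section IV applies them to the binary family. Section V treats weak seeds, Section VI treats independent seeds, and Section VII concludes. Three proofs are placed in the appendices.

## II. Channel model, codes, and common information quantities

### A. Channel model and codes

All channel alphabets are finite and logarithms are natural. The channel is memoryless and has *noiseless cross-links*:
$$Y_1=X_2,\qquad Y_2=X_1,\qquad Z\sim W(\cdot\mid X_1,X_2).$$

Fix a finite *seed source* $P_{ST}$. A code of length $n$ may use any finite number $k$ of independent copies of it. User 1 holds $\mathbf S=(S_1,\dots,S_k)$ and User 2 holds $\mathbf T=(T_1,\dots,T_k)$. User $i$ also has a uniform message $M_i$ and private randomness $\Omega_i$. The variables $M_1,M_2,\Omega_1,\Omega_2,(\mathbf S,\mathbf T)$ are mutually independent. Put
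$$\Theta_1=(M_1,\Omega_1,\mathbf S),\qquad\Theta_2=(M_2,\Omega_2,\mathbf T).$$

User $i$ is *non-adaptive* if $X_i^n$ is a function of $\Theta_i$. It is *adaptive* if $X_{i,j}$ may also depend on $Y_i^{j-1}$. It decodes from $(\Theta_i,Y_i^n)$. The eavesdropper observes only $Z^n$.

A pair $(R_1,R_2)$ is achievable if some code sequence has $n^{-1}\log|\mathcal M_i|\to R_i$, vanishing average error probability, and $I(M_1;Z^n)\to0$. Let $\mathcal C_{\rm N}(P_{ST})$ be the closure of the pairs achievable with both users non-adaptive. Independent $S$ and $T$ give the setting of [1].

For an achieving sequence in which User 1 is non-adaptive, Fano's inequality gives
$$H(M_1\mid X_1^n,\mathbf T)=o(n),\tag{1}$$
$$nR_1\le H(X_1^n\mid\mathbf S)+o(n),\qquad nR_2\le H(X_2^n\mid\Theta_1,\mathbf T)+o(n).\tag{2}$$
For (1), note that $(M_2,\Omega_2)$ is independent of $(\Theta_1,\mathbf T)$ and can be dropped from User 2's decoder input. The first bound in (2) follows from (1) and the Markov chain $(M_1,X_1^n)-\mathbf S-\mathbf T$. The second holds because $M_2$ is independent of $(\Theta_1,\mathbf T)$.

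### B. The strong data-processing constant

Define
$$s^*:=\sup\left\{\frac{I(V;T)}{I(V;S)}:\ V-S-T,\ I(V;S)>0\right\},\tag{3}$$
with $s^*=0$ for constant $S$. The source has a *common part* if some non-degenerate function of $S$ almost surely equals a function of $T$. *Binary symmetric seeds* with correlation $\rho\in[0,1]$ are uniform on $\{\pm1\}$ with $\mathbb E[ST]=\rho$. We write $\|\cdot\|$ for the $L^2$ norm under the seed law.

We use four known facts [16]–[19], valid for every $k$.

- **(F1)** If $V-\mathbf S-\mathbf T$, then $I(V;\mathbf T)\le s^*I(V;\mathbf S)$.
- **(F2)** $s^*=1$ if and only if the source has a common part.
- **(F3)** $|\mathrm{Cov}(f(\mathbf S),g(\mathbf T))|\le\sqrt{s^*}\,\|f\|\,\|g\|$ for all real $f,g$.
- **(F4)** Binary symmetric seeds have $s^*=\rho^2$. If $\mathsf B$ is their kernel from $\mathbf S$ to $\mathbf T$, then $D(P\mathsf B\|Q\mathsf B)\le\rho^2D(P\|Q)$ for every law $P$ and every *product* law $Q$ on $\{\pm1\}^k$.

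### C. The binary family

With all symbols written as $\pm1$, the family of [1, Sec. X] is
$$\mathbb E[Z\mid X_1,X_2]=dX_1+cX_2,\qquad d:=1-a-b,\quad c:=b-a.\tag{4}$$
Thus $0<c<\min\{d,1-d\}$. Let $h_2$ be the binary entropy, and put
$$\phi(y):=\log2-h_2\Big(\frac{1-y}2\Big)=\sum_{l\ge1}\frac{y^{2l}}{2l(2l-1)},\qquad|y|\le1.\tag{5}$$
A $\pm1$ variable with mean $y$ has entropy $\log2-\phi(y)$. The function $\phi$ is even and convex, $\phi(y)\ge y^2/2$, and $\phi'=\operatorname{artanh}$. With $t:=(a+b)/2$, we have $h_2(t)=\log2-\phi(d)$.

## III. Inner and outer bounds for arbitrary seeds

In this section $W$ is arbitrary.

**Theorem 1 (Inner bound).** *Let $X_1-S^l-T^l-X_2$ be a Markov chain, for some $l\ge1$, and let $Z$ be generated by $W$. Then $\mathcal C_{\rm N}(P_{ST})$ contains every nonnegative pair with*
$$R_1\le\min\big\{H(X_1|S^l),\ s^*H(X_1|S^l)+(1-s^*)H(X_1|Z)\big\},\qquad R_2\le H(X_2|T^l).$$

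*Proof:* See Appendix A. ∎

**Theorem 2 (Outer bound).** *Suppose that User 1 is non-adaptive; User 2 may be adaptive. For every $w\ge0$, each achievable pair satisfies*
$$R_1+wR_2\le\sup_{X_1-U-X_2}\big\{H(X_1|U)+wH(X_2|U)-(1-s^*)I(X_1;Z)\big\},\tag{6}$$
*where $U$ is finite and $Z$ is generated from $(X_1,X_2)$ by $W$.*

*Proof:*

*Step 1: The cost of randomization.* The message $M_1$ is independent of the seeds. By (F1),
$$I(X_1^n;\mathbf T|M_1)=I(M_1,X_1^n;\mathbf T)\le s^*I(M_1,X_1^n;\mathbf S)\le s^*H(X_1^n|M_1).$$
Hence $H(X_1^n|M_1,\mathbf T)\ge(1-s^*)H(X_1^n|M_1)$. Secrecy gives
$$I(X_1^n;Z^n)\le I(M_1;Z^n)+H(X_1^n|M_1)=H(X_1^n|M_1)+o(n).$$
By (1), $nR_1\le I(M_1;X_1^n|\mathbf T)+o(n)$. Combining these bounds,
$$nR_1\le H(X_1^n|\mathbf T)-(1-s^*)I(X_1^n;Z^n)+o(n).\tag{7}$$

*Step 2: Single-letter form.* Put $Q_j=X_1^{j-1}$. The chain rule gives
$$H(X_1^n|\mathbf T)=\sum_jH(X_{1,j}|\mathbf T,Q_j),\qquad I(X_1^n;Z^n)\ge\sum_jI(X_{1,j};Z_j|Q_j).$$
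Since $Q_j$ is a function of $\Theta_1$, (2) gives
$$nR_2\le\sum_jH(X_{2,j}|\mathbf T,Q_j)+o(n).$$
The input $X_{2,j}$ is a function of $(\mathbf T,Q_j)$ and of $(M_2,\Omega_2)$, which is independent of $(X_1^n,\mathbf T)$. Thus $X_{1,j}-\mathbf T-X_{2,j}$ is a Markov chain given each value of $Q_j$. Every such conditional law is admissible in (6) with $U=\mathbf T$. Averaging over $j$ and $Q_j$ proves (6). ∎

**Corollary 1 (Capacity at full return rate).** *The largest $R_1$ with $(R_1,\log|\mathcal X_2|)\in\mathcal C_{\rm N}(P_{ST})$ is*
$$\max_{P_{X_1}}\big\{H(X_1)-(1-s^*)I(X_1;Z)\big\},$$
*where $X_2$ is uniform and independent of $X_1$.*

*Proof:* For achievability, apply Theorem 1 with inputs independent of the seeds. For the converse, the Markov chain in (6) gives $H(X_2|U)\le H(X_2|X_1)$. Hence
$$R_1\le\max_{P_{X_1X_2}}\big\{H(X_1)-(1-s^*)I(X_1;Z)-w[\log|\mathcal X_2|-H(X_2|X_1)]\big\}.$$
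The term in square brackets is continuous and nonnegative. It vanishes only if $X_2$ is uniform and independent of $X_1$. Let $w\to\infty$ and use compactness. ∎

**Corollary 2 (Common-part dichotomy).** *If the source has a common part, then $\mathcal C_{\rm N}(P_{ST})=[0,\log|\mathcal X_1|]\times[0,\log|\mathcal X_2|]$. Otherwise, $(\log|\mathcal X_1|,0)\in\mathcal C_{\rm N}(P_{ST})$ only if this pair is already achievable non-adaptively without seeds.*

*Proof:* The first claim follows from (F2) and Corollary 1. For the second, (6) with $w=0$ gives
$$R_1\le\max_{P_{X_1X_2}}\big\{H(X_1|X_2)-(1-s^*)I(X_1;Z)\big\}.\tag{8}$$
If $s^*<1$ and the maximum is $\log|\mathcal X_1|$, then a maximizer has $X_1$ uniform, independent of $X_2$, and independent of $Z$. Apply Theorem 1 to this law with constant seeds. ∎

## IV. The exact adaptive gain for the binary family

We first identify the adaptive benchmark. The code uses one user's message to pad the other's, an idea familiar from individual secrecy [20].

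**Proposition 1 (An adaptive code with one bit of memory).** *For every channel (4) and every $n$, there is an adaptive code without seeds that carries $n-1$ bits from User 1 and $n$ bits from User 2, with zero error and $I(M_1;Z^n)=0$. Hence the adaptive capacity region is $[0,\log2]^2$.*

*Proof:* User 2 sends its message bits uncoded. Write $M_1=(A_2,\dots,A_n)\in\{\pm1\}^{n-1}$. User 1 draws $X_{1,1}$ uniformly and sends
$$X_{1,j+1}=A_{j+1}D_j,\qquad D_j:=X_{1,j}X_{2,j}.$$
Both users know $D_j$, so both decode without error.

Suppose that $(X_{1,j},X_{2,j})$ is uniform on $\{\pm1\}^2$ given $(M_1,Z^{j-1})$, as it is for $j=1$. By (4), the mean of $Z_j$ given the inputs is $X_{1,j}(d+cD_j)$. Since $X_{1,j}$ is uniform and independent of $D_j$ under this conditioning, $(D_j,Z_j)$ is uniform on $\{\pm1\}^2$ given $(M_1,Z^{j-1})$. Therefore $X_{1,j+1}$ is uniform given $(M_1,Z^j)$. The bit $X_{2,j+1}$ is fresh, so the hypothesis holds at $j+1$. By induction, $Z^n$ is uniform given $M_1$. The input alphabets give the matching outer bound. ∎

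**Theorem 3 (Non-adaptive sum capacity).** *For every channel (4) and every finite seed source,*
$$\max_{(R_1,R_2)\in\mathcal C_{\rm N}(P_{ST})}(R_1+R_2)=2\log2-(1-s^*)\phi(d).\tag{9}$$
*The maximum is attained with $R_2=\log2$. Moreover, every pair in $\mathcal C_{\rm N}(P_{ST})$ satisfies*
$$R_1\le\log2-(1-s^*)\phi(1-2b).\tag{10}$$
*Both upper bounds remain valid if User 2 is adaptive.*

*Proof:*

*Step 1: Achievability.* Independent uniform inputs have $I(X_1;Z)=\phi(d)$. Apply Corollary 1.

*Step 2: The sum-rate converse.* Fix $X_1-U-X_2$, and put $f=\mathbb E[X_1|U]$ and $g=\mathbb E[X_2|U]$. By (6) with $w=1$, it suffices to prove
$$\phi(d)-I(X_1;Z)\le\mathbb E\phi(f)+\mathbb E\phi(g).\tag{11}$$
Convexity, $\phi(0)=0$, and $d+c<1$ give
$$H(Z)=\log2-\phi(d\,\mathbb Ef+c\,\mathbb Eg)\ge\log2-d\,\mathbb E\phi(f)-c\,\mathbb E\phi(g).$$
The product $X_1\cdot Z$ has mean $d+c\,\mathbb E[fg]$. Thus
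$$H(Z|X_1)\le H(X_1\cdot Z)\le\log2-\phi(d)-c\,\phi'(d)\,\mathbb E[fg].$$
Since $\phi(y)\ge y^2/2$, inequality (11) follows once
$$c\,\phi'(d)|fg|\le\tfrac12(1-d)f^2+\tfrac12(1-c)g^2.$$
This holds if $c^2\phi'(d)^2\le(1-d)(1-c)$. Using $\operatorname{artanh}d\le d/\sqrt{1-d^2}$ and $c<1-d$, we indeed have
$$c^2\phi'(d)^2\le\frac{(1-d)d^2}{1+d}\le(1-d)d\le(1-d)(1-c).$$

*Step 3: The bound on $R_1$.* The objective in (8) is at most $s^*H(X_1)+(1-s^*)H(X_1|Z)$. For every input law, $X_1\cdot Z$ has mean at least $d-c=1-2b$. Hence $H(X_1|Z)\le\log2-\phi(1-2b)$, which gives (10). ∎

By Proposition 1, adaptation increases the sum capacity by exactly $(1-s^*)\phi(d)$. For $(a,b)=(1/10,1/5)$, this is about $0.2704\,(1-s^*)$ nats. By (10) and Corollary 2, the separation of [1] at $(\log2,0)$ persists if and only if the seeds have no common part.

*Remark 1 (The earlier adaptive inner bound).* The two inner bounds in [1, Sec. IX] have the same maximum sum-rate. By (9) with $s^*=0$, it is at most $2\log2-\phi(d)$. The adaptive inner bound of [1] is therefore not tight for any channel of the family.

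## V. Weakly correlated seeds

We now let User 2 send below its full rate, so that its input can follow its seeds. Both users are non-adaptive, and the channel is (4). For $0<\nu\le1$, define User 1's loss by
$$\Gamma(\nu):=\log2-\max\{R_1:(R_1,\log2-\phi(\nu))\in\mathcal C_{\rm N}(P_{ST})\}.$$
The value $\nu=1$ corresponds to $R_2=0$. Also put
$$\sigma(r):=1-\frac{2\phi(r)}{r\phi'(r)}\quad(0<r<1),\qquad\sigma(1):=1.$$
The series (5) shows that $0<\sigma(r)\le1$.

### A. Two single-letter estimates

**Lemma 1 (Quadratic lower bound).** *For $0<r<1$ and $|y|\le1$,*
$$\phi(y)-\phi(r)\ge\frac{\phi'(r)}{2r}\big[y^2-r^2+\sigma(r)(|y|-r)^2\big].$$

*Proof:* For $l\ge2$,
$$y^{2l}-r^{2l}-lr^{2l-2}(y^2-r^2)=(y^2-r^2)^2\sum_{i=1}^{l-1}i\,r^{2i-2}y^{2l-2-2i}\ge(l-1)r^{2l-2}(|y|-r)^2,$$
where we kept the term $i=l-1$ and used $|y|+r\ge r$. For $l=1$, both ends vanish. Divide by $2l(2l-1)$ and sum, using
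$$\sum_{l\ge1}\frac{l\,r^{2l-2}}{2l(2l-1)}=\frac{\phi'(r)}{2r},\qquad\sum_{l\ge1}\frac{r^{2l-2}}{2l(2l-1)}=\frac{\phi(r)}{r^2}.\qquad∎$$

**Lemma 2 (Equivocation in terms of covariance).** *Let $0<\mu<1$ and $\mu d\le1/2$. Every input law with $\mathrm{Cov}(X_1,X_2)=\gamma$ satisfies*
$$\log2-H(X_1|Z)\ge\phi(\mu)+\phi'(\mu)(d-\mu+c\gamma).$$

*Proof:* Put $\xi=\mathbb EX_1$, $\eta=\mathbb EX_2$, and $y=\mathbb E[X_1|Z]$. By Lemma 1,
$$\log2-H(X_1|Z)=\mathbb E\phi(y)\ge\phi(\mu)+\frac{\phi'(\mu)}{2\mu}(\mathbb Ey^2-\mu^2).$$
The mean of $y-\mu Z$ is $\tau=(1-\mu d)\xi-\mu c\eta$, and $\mathbb E[yZ]=d+c(\gamma+\xi\eta)$. Expanding $\mathbb E(y-\mu Z)^2\ge\tau^2$ gives
$$\mathbb Ey^2-\mu^2\ge2\mu(d-\mu+c\gamma)+\tau^2+2\mu c\,\xi\eta.$$
The last two terms have a nonnegative sum. This is clear if $\xi\eta\ge0$. Otherwise, $\tau^2\ge4(1-\mu d)\mu c|\xi\eta|\ge2\mu c|\xi\eta|$. ∎

### B. The competition between key and coordination

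The quantity $K:=H(M_1|X_1^n)$ measures the part of the message that is protected by a key. The next lemma shows that correlating an input with a single seed reduces the available key.

**Lemma 3 (Residual key bound).** *Consider a non-adaptive code sequence achieving $R_1=\log2-\Gamma$. Let $s^*\le\rho^2<1$ and $\kappa:=\rho^2/(1-\rho^2)$. Then $K\le\kappa n\Gamma+o(n)$. For binary symmetric seeds with correlation $\rho$, and any seed indices $i(1),\dots,i(n)$, not necessarily distinct,*
$$K\le\kappa\Big[n\Gamma-\sum_j\phi(\alpha_j)\Big]+o(n),\qquad\alpha_j:=\mathbb E[X_{1,j}S_{i(j)}].\tag{12}$$

*Proof:* By (1), $K\le I(M_1;\mathbf T|X_1^n)+o(n)$. Also,
$$I(M_1,X_1^n;\mathbf S)\le H(X_1^n|M_1)=H(X_1^n)-H(M_1)+K.\tag{13}$$
Together with (F1), these give $K\le\rho^2(n\Gamma+K)+o(n)$, which is the first claim.

For the second claim, fix real numbers $\lambda_j$. For $x\in\{\pm1\}^n$, define a law on $\{\pm1\}^k$ by
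$$Q_x(\mathbf s):=\frac{2^{-k}}{\Lambda(x)}\exp\Big(\sum_j\lambda_jx_js_{i(j)}\Big),$$
where $\Lambda(x)$ is the normalizing factor. The exponent is linear in $\mathbf s$, so $Q_x$ is a product law even when indices repeat. By (F4),
$$\begin{aligned}I(M_1;\mathbf T|X_1^n)&\le\mathbb E\,D(P_{\mathbf T|M_1,X_1^n}\|Q_{X_1^n}\mathsf B)\\&\le\rho^2\,\mathbb E\,D(P_{\mathbf S|M_1,X_1^n}\|Q_{X_1^n})\\&=\rho^2\Big[I(M_1,X_1^n;\mathbf S)-\sum_j\lambda_j\alpha_j+\mathbb E\log\Lambda(X_1^n)\Big].\end{aligned}$$
Summing over $x$ before $\mathbf s$ gives $\sum_x\Lambda(x)=2^n\prod_j\cosh\lambda_j$. Jensen's inequality then yields
$$H(X_1^n)+\mathbb E\log\Lambda(X_1^n)\le n\log2+\sum_j\log\cosh\lambda_j.$$
With (13), we obtain
$$K\le\rho^2\Big[n\Gamma+K-\sum_j(\lambda_j\alpha_j-\log\cosh\lambda_j)\Big]+o(n).$$
The error term does not depend on the $\lambda_j$. Since $\sup_\lambda(\lambda\alpha-\log\cosh\lambda)=\phi(\alpha)$, this proves (12). ∎

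An encoder can avoid the penalty in (12) by spreading each input over many seeds. The next lemma quantifies the covariance that it then loses.

**Lemma 4 (Stability of the covariance bound).** *Consider $k\ge1$ binary symmetric seed pairs with correlation $0<\rho<1$. Let $0<\sigma\le1$ and $0<13.6\,\theta\le\min\{\sigma,1-\rho^2\}$. For every $g:\{\pm1\}^k\to\mathbb R$, there is an index $i$ such that every real $f$ satisfies*
$$\frac2\rho\big|\mathrm{Cov}(f(\mathbf S),g(\mathbf T))\big|\le\theta\big(\mathbb E[f(\mathbf S)S_i]\big)^2+(1-\theta)\|f\|^2+\|g\|^2+\sigma\big\||g|-1\big\|^2.$$

*Proof:* See Appendix B. ∎

### C. The capacity boundary

**Theorem 4 (Capacity with weak seeds).** *Let $d\le1/\sqrt2$, $0<\nu\le1$, and $0<\rho<1$, and put*
$$\mu:=\frac d{1+c\rho\nu}.$$

*(a) Every finite seed source with $s^*\le\rho^2$ satisfies $\Gamma(\nu)\ge(1-\rho^2)\phi(\mu)$.*

*(b) Binary symmetric seeds with correlation $\rho$ satisfy $\Gamma(\nu)\le\phi(\mu)$.*

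*(c) For these binary seeds, if $\rho\le c\,\nu\,\sigma(\nu)/14$, then*
$$\Gamma(\nu)=\phi\Big(\frac d{1+c\rho\nu}\Big).\tag{14}$$
*In particular, (14) holds at $R_2=0$ whenever $\rho\le(b-a)/14$.*

*Proof:*

*Step 1: Achievability.* Use one seed pair per channel use. Generate the inputs through binary symmetric channels with
$$\mathbb E[X_1|S]=-\mu S,\qquad\mathbb E[X_2|T]=\nu T.$$
Then $X_1$ and $Z$ are uniform, and $\mathbb E[X_1Z]=d-c\rho\mu\nu=\mu$. Hence $H(X_1|S)=H(X_1|Z)=\log2-\phi(\mu)$, while $H(X_2|T)=\log2-\phi(\nu)$. Theorem 1 gives (b).

*Step 2: Consequences of reliability.* Consider a code sequence achieving $(\log2-\Gamma,\log2-\phi(\nu))$. The achievable set is closed, by a diagonal choice of codes, so it suffices to bound this $\Gamma$. We may assume that $\Gamma\le\phi(\mu)$, and that $k\ge1$.

Write $\langle\cdot\rangle$ for the average over $j=1,\dots,n$. Put
$$f_j=\mathbb E[X_{1,j}|\mathbf S],\qquad g_j=\mathbb E[X_{2,j}|\mathbf T].$$
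By (2), $\langle\mathbb E\phi(f_j)\rangle\le\phi(\mu)+o(1)$ and $\langle\mathbb E\phi(g_j)\rangle\le\phi(\nu)+o(1)$. Lemma 1 gives
$$\big\langle\|f_j\|^2\big\rangle\le\mu^2+o(1),\qquad\Big\langle\|g_j\|^2+\sigma(\nu)\big\||g_j|-\nu\big\|^2\Big\rangle\le\nu^2+o(1).\tag{15}$$
For $\nu=1$, the second bound instead follows from $y^2+(1-y)^2\le1$ on $[0,1]$.

*Step 3: Consequence of secrecy.* The inputs are independent given the seeds, so
$$\gamma_j:=\mathrm{Cov}(X_{1,j},X_{2,j})=\mathrm{Cov}(f_j(\mathbf S),g_j(\mathbf T)).$$
We have
$$H(M_1)\le I(M_1;Z^n)+K+\sum_jH(X_{1,j}|Z_j).$$
Lemma 2 applies because $\mu d\le d^2\le1/2$. Since $d-\mu=c\rho\mu\nu$, it gives
$$\Gamma+\frac Kn\ge\phi(\mu)+c\,\phi'(\mu)\big(\rho\mu\nu-\langle|\gamma_j|\rangle\big)-o(1).\tag{16}$$

*Step 4: Arbitrary seeds.* By (F3), (15), and the Cauchy–Schwarz inequality, $\langle|\gamma_j|\rangle\le\rho\mu\nu+o(1)$. Inequality (16) and the first part of Lemma 3 give $(1+\kappa)\Gamma\ge\phi(\mu)$. As $1+\kappa=1/(1-\rho^2)$, this proves (a).

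*Step 5: Weak binary seeds.* Put
$$\theta:=\frac\kappa{c\rho\nu}=\frac\rho{c\nu(1-\rho^2)}.$$
The hypothesis of (c) and $c<1/2$ give $\rho<1/28$ and $13.6\,\theta\le0.98\,\sigma(\nu)$. Thus Lemma 4 applies with $\sigma=\sigma(\nu)$. Apply it to $f_j/\mu$ and $g_j/\nu$, call the resulting index $i(j)$, and define $\alpha_j$ as in (12). Averaging and using (15),
$$\frac{2\langle|\gamma_j|\rangle}{\rho\mu\nu}\le\theta\,\frac{\langle\alpha_j^2\rangle}{\mu^2}+2-\theta+o(1).$$
Substitution in (16), followed by Lemma 1, gives
$$\begin{aligned}\Gamma+\frac Kn&\ge\phi(\mu)+\kappa\,\frac{\phi'(\mu)}{2\mu}\big(\mu^2-\langle\alpha_j^2\rangle\big)-o(1)\\&\ge(1+\kappa)\phi(\mu)-\kappa\langle\phi(\alpha_j)\rangle-o(1).\end{aligned}$$
On the other hand, (12) gives
$$\Gamma+\frac Kn\le(1+\kappa)\Gamma-\kappa\langle\phi(\alpha_j)\rangle+o(1).$$
Hence $\Gamma\ge\phi(\mu)$, which proves (c). ∎

*Remark 2 (Size of the gain).* Relative to independent seeds, (14) raises $R_1$ by
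$$\phi(d)-\phi(\mu)=c\,\nu\,d\,\phi'(d)\,\rho+O(\rho^2).$$
The code in Step 1 distills no key. The seeds that it uses have mutual information $\phi(\rho)\sim\rho^2/2$ per channel use, which is of smaller order than the gain. Part (a) shows that no source with $s^*\le\rho^2$ improves the first-order term.

*Remark 3 (The restriction on $\rho$).* Some restriction is necessary in (c). Replacing $\mu$ by $\mu'<\mu$ in Step 1 and applying Theorem 1 gives
$$\Gamma(\nu)\le\rho^2\phi(\mu')+(1-\rho^2)\phi(d-c\rho\nu\mu').$$
At $\mu'=\mu$, the right side equals $\phi(\mu)$ and has derivative $\rho\,\phi'(\mu)[\rho-c\nu(1-\rho^2)]$. Formula (14) therefore fails when $\rho>c\nu(1-\rho^2)$. At $R_2=0$, the range in (c) is within a factor 14 of the largest possible.

## VI. Independent seeds: the exact range of the rectangle

Let $d_*\approx0.9575$ be the positive solution of $\operatorname{artanh}d=2d$, and let $t_*:=(1-d_*)/2$. The next result extends the evaluation in [1] from one channel to the largest possible set.

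**Theorem 5 (Threshold for the rectangular region).** *For the channel (4) with independent seeds,*
$$\mathcal C_{\rm N}=[0,h_2(t)]\times[0,\log2]$$
*if and only if $d\le d_*$, that is, $t\ge t_*$. If $d>d_*$, the rectangle is strictly contained in $\mathcal C_{\rm N}$.*

*Proof:* Theorem 1 with uniform inputs achieves the rectangle. By [1, Theorem 5], every achievable pair satisfies $R_1\le\max H(X_1|Z)$, where the maximum is over independent inputs. This also follows from Step 3 above, since $K=o(n)$ for independent seeds. By Theorem 1, the maximum is achievable at $R_2=0$. Appendix C shows that it equals $h_2(t)$ if and only if $d\le d_*$. ∎

## VII. Conclusion

On the binary family of [1], unlimited correlated seeds remove exactly the fraction $s^*$ of the advantage of adaptation in sum capacity. Only a common part removes all of it. Below the full return rate, the seeds also coordinate the inputs. For $d\le1/\sqrt2$ and sufficiently weak binary seeds, coordination alone is optimal and gives the closed form (14). With independent seeds, the rectangular region holds precisely for $d\le d_*$.

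For stronger binary seeds, key distillation and coordination can be combined as in Remark 3. We have not proved that this combination is optimal.

## Appendix A: Proof of Theorem 1

We use two standard properties of random binning [21], [22]. Let $(V^n,Y^n)$ be i.i.d. on a finite alphabet, and assign each value of $V^n$ independently and uniformly to one of $e^{nR}$ bins.

- If $R<H(V|Y)$, the joint law of the bin and $Y^n$ is exponentially close, in expected total variation, to the product of the uniform law and $P_{Y^n}$.
- If $R>H(V|Y)$, then $V^n$ can be recovered from the bin and $Y^n$ with exponentially small expected error.

A user whose rate bound is zero sends a single message and draws its input memorylessly.

*Step 1: An auxiliary description.* Put $\tau=\max\{0,H(X_1|S^l)-H(X_1|Z)\}$ and fix $\varepsilon>0$. If $\tau s^*=0$, let $V'$ be constant. Otherwise, generate $V'$ from further copies $S'$ of User 1's seed, with partners $T'$, so that
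$$I(V';S')=\tau,\qquad I(V';T')\ge(s^*-\varepsilon)\tau.$$
To do so, take enough independent copies of a nearly optimal auxiliary in (3), and erase the whole tuple with a suitable probability.

Set $V=(X_1,V')$, $\bar S=(S^l,S')$, and $\bar T=(T^l,T')$. Independence of the two groups of seeds gives
$$\begin{aligned}H(V|\bar S)-H(V|X_1,\bar T)&=H(X_1|S^l)-I(V';S')+I(V';T'),\\H(V|Z)-H(V|X_1,\bar T)&=H(X_1|Z)+I(V';T').\end{aligned}$$
Both quantities are at least the asserted bound on $R_1$, minus $\varepsilon\tau$. It therefore suffices to achieve rates for which some $R_F$ satisfies
$$R_1+R_F<\min\{H(V|\bar S),H(V|Z)\},\qquad R_F>H(V|X_1,\bar T),\qquad R_2<H(X_2|\bar T).$$

*Step 2: An ideal process.* Take $n$ independent copies of $(\bar S,\bar T,V,X_2,Z)$. Bin $V^n$ into independent indices $(M_1,F)$ of rates $(R_1,R_F)$, and bin $X_2^n$ into $M_2$ at rate $R_2$. There are binnings and an exponentially small $\delta_n$ with the following properties.

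- The pair $(M_1,F)$ is within $\delta_n$ of being uniform and independent of $\bar S^n$. The same holds with $Z^n$ in place of $\bar S^n$.
- The index $M_2$ is within $\delta_n$ of being uniform and independent of $\bar T^n$.
- The word $V^n$ is recoverable from $(F,X_1^n,\bar T^n)$ with error at most $\delta_n$.

*Step 3: The implemented code.* Now let $M_1,F,M_2$ be uniform and independent of each other and of the seeds. User 1 draws $V^n$ from its ideal conditional law given $(M_1,F,\bar S^n)$ and sends the component $X_1^n$. User 2 draws $X_2^n$ from its ideal conditional law given $(M_2,\bar T^n)$. Both encoders are non-adaptive. Conditional laws on null events are chosen arbitrarily.

Only the kernels $P_{M_1F|\bar S^n}$ and $P_{M_2|\bar T^n}$ have changed. The two processes are therefore within $2\delta_n$ in total variation. User 1 decodes by computing the bin of $X_2^n$. User 2 recovers $V^n$ and computes its bin. The error probability is at most $3\delta_n$. The law of $(M_1,F,Z^n)$ is within $3\delta_n$ of the product of the uniform law and the ideal law of $Z^n$.

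*Step 4: Fixing the public index.* For some value of $F$, the conditional error probability and the conditional distance have sum at most $6\delta_n$. Fix this value. Continuity of conditional entropy gives
$$I(M_1;Z^n)\le12\,\delta_n\log|\mathcal M_1|+2h_2(6\delta_n)\to0.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix B: Proof of Lemma 4

*Step 1: Linear forms.* Let $L=\sum_ia_iT_i$, $m=\sum_ia_i^2$, and $D=m-\max_ia_i^2$. We claim that
$$D\le6.3\,\mathrm{Var}|L|.\tag{17}$$
Sharper inequalities of this kind are known [23], and their use for Friedgut–Kalai–Naor theorems appears in [24]. We include a direct proof.

Assume $D>0$. Expanding $L^2-m=2\sum_{i<j}a_ia_jT_iT_j$ gives
$$v:=\mathbb E(L^2-m)^2=2\sum_{i\ne j}a_i^2a_j^2\ge2mD,\qquad\mathbb E(L^2-m)^3=8\sum_{i,j,l\ \rm distinct}a_i^2a_j^2a_l^2\le4mv,$$
where the last two sums are over ordered tuples. Since $(|L|+\sqrt m)^2\le2(L^2-m)+4m$,
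$$\mathbb E\big[(|L|+\sqrt m)^2(L^2-m)^2\big]\le12mv.$$
Write $v=\mathbb E[(|L|-\sqrt m)\cdot(|L|+\sqrt m)(L^2-m)]$. The Cauchy–Schwarz inequality gives
$$\mathbb E(|L|-\sqrt m)^2\ge\frac v{12m}\ge\frac D6.$$
Equivalently, $\mathbb E|L|\le\sqrt m-D/(12\sqrt m)$. Squaring and using $D\le m$ gives $\mathrm{Var}|L|\ge23D/144$, which implies (17).

*Step 2: Fourier expansion.* Let $\hat f(I)$ and $\hat g(I)$ be the Fourier–Walsh coefficients, indexed by $I\subseteq\{1,\dots,k\}$. Then
$$\frac1\rho\,\mathrm{Cov}(f(\mathbf S),g(\mathbf T))=\sum_{I\ne\emptyset}\rho^{|I|-1}\hat f(I)\hat g(I).$$
Let $L$ be the degree-one part of $g$, with $m$ and $D$ as in Step 1. Choose $i$ to maximize $|\hat g(\{i\})|$, and put $r=\|g-L\|$.

Apply $2|xy|\le x^2+y^2$ to the term $I=\{i\}$. Apply $2|xy|\le(1-\theta)x^2+y^2/(1-\theta)$ to the other terms. This gives
$$\frac2\rho|\mathrm{Cov}(f(\mathbf S),g(\mathbf T))|\le\theta\hat f(\{i\})^2+(1-\theta)\|f\|^2+m+\frac{\theta D+\rho^2r^2}{1-\theta}.$$
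By (17) and the triangle inequality,
$$D\le6.3\,\big\||L|-1\big\|^2\le12.6\,\Big(r^2+\big\||g|-1\big\|^2\Big).$$
The hypotheses give $12.6\,\theta+\rho^2\le1-\theta$ and $12.6\,\theta\le\sigma(1-\theta)$. The last fraction is therefore at most $r^2+\sigma\||g|-1\|^2$. Since $m+r^2=\|g\|^2$, the lemma follows. ∎

## Appendix C: Analytic maximization for the whole binary family

For independent inputs, put $\xi=\mathbb EX_1$ and $\zeta=c\,\mathbb EX_2$, so that $|\zeta|\le c<1-d$. The difference $\Delta:=h_2(t)-H(X_1|Z)$ equals
$$\Delta=\phi(\xi)-\phi(d\xi+\zeta)+\frac{1+\xi}2\phi(d+\zeta)+\frac{1-\xi}2\phi(d-\zeta)-\phi(d).$$
It vanishes at the origin. We show that it is nonnegative everywhere if and only if $\phi'(d)\le2d$. Since $\phi'(d)/d$ is increasing, this condition is $d\le d_*$.

*Step 1: Necessity.* The quadratic part of $\Delta$ at the origin is
$$\frac{1-d^2}2\,\xi^2+(\phi'(d)-d)\,\xi\zeta+\frac{d^2}{2(1-d^2)}\,\zeta^2.$$
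Its Hessian determinant is $d^2-(\phi'(d)-d)^2$. If $\phi'(d)>2d$, this is negative, so $\Delta$ takes negative values.

*Step 2: Reduction to one variable.* Suppose $\phi'(d)\le2d$. If $d\le1/\sqrt2$, Lemma 2 with $\mu=d$ and $\gamma=0$ gives $\Delta\ge0$. Assume henceforth that $d>1/\sqrt2$.

If $\xi\zeta\ge0$, then $H(X_1|Z)\le H(X_1\cdot Z)$ gives $\Delta\ge\phi(d+\xi\zeta)-\phi(d)\ge0$. Otherwise, by symmetry, we may take $\xi=-x<0$ and $\zeta=z>0$. Define
$$u(z):=\frac{\phi(d+z)+\phi(d-z)}2-\phi(d)-\phi(z),\qquad v(z):=\frac{\phi(d+z)-\phi(d-z)}2-dz.$$
The function $\phi(y)-y^2/2$ is nonnegative and increasing in $|y|$. Hence
$$\phi(z-dx)\le\phi(z)+\phi(dx)-dxz,\qquad\phi(x)-\phi(dx)\ge\frac{1-d^2}2x^2.$$
It follows that
$$\Delta\ge\frac{1-d^2}2x^2-v(z)x+u(z).$$
It remains to prove $v(z)^2\le2(1-d^2)u(z)$.

*Step 3: Comparison of coefficients.* Put $p=1/(1-d)$ and $q=1/(1+d)$. For $0\le z<1-d$, Taylor expansion gives
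$$v(z)=(\phi'(d)-d)z+\sum_{l\ge1}v_lz^{2l+1},\qquad2(1-d^2)u(z)=\sum_{l\ge0}u_lz^{2l+2},$$
where
$$v_l=\frac{p^{2l}-q^{2l}}{4l(2l+1)},\qquad u_l=\frac{(1-d^2)(p^{2l+1}+q^{2l+1}-2)}{(2l+1)(2l+2)}.$$
We have $\sum_{l\ge1}1/(4l(2l+1))=(1-\log2)/2<1/6$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{l\ge1}v_lz^{2l+1}\Big)^2\le\frac{z^2}6\sum_{i\ge1}\frac{(pz)^{4i}}{4i(2i+1)}\le\sum_{l\ge2}\frac{p^{2l}z^{2l+2}}{12l(l+1)}.$$
Since $0\le\phi'(d)-d\le d$, we obtain
$$v(z)^2\le d^2z^2+2dv_1z^4+\sum_{l\ge2}\Big(2dv_l+\frac{p^{2l}}{12l(l+1)}\Big)z^{2l+2}.$$
For the first two coefficients,
$$u_0=d^2,\qquad u_1-2dv_1=\frac{(1-d^2)-(1-d^2)^3}{6(1-d^2)^2}\ge0.$$
For $l\ge2$, multiply the two coefficients being compared by $(2l+1)(2l+2)p^{-2l}$. The coefficient in the bound on $v(z)^2$ becomes at most
$$d+\frac dl+\frac{2l+1}{6l}\le d+\frac{11}{12}.$$
The coefficient $u_l$ becomes at least
$$1+d-2(1-d^2)(1-d)^{2l}\ge1+d-0.3^4>d+\frac{11}{12}.$$
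Thus $v(z)^2\le2(1-d^2)u(z)$, and $\Delta\ge0$. ∎
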